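# Step size thresholds for averages of two CQ operators, with applications to the split feasibility problem and maximal monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Hong approximate a point $x\in C$ with $A_1x,A_2x\in Q$ by an anchored average of two CQ operators with step size $\gamma<2/\max_i\|A_i\|^2$. We study how far this bound can be raised. Let $\gamma\|A_i\|^2\le t_i$, and give the operators fixed positive weights with $w_1+w_2\le1$. If $t_1,t_2\le4$, strong convergence is guaranteed for all consistent problems exactly when $w_1t_1+w_2t_2<2$. If both $t_i$ exceed $4$, there is a divergent planar example, however small the weights are. If only one exceeds $4$, we find a second necessary condition. It is sufficient when $w_1t_1+w_2t_2<24/13$, and $24/13$ cannot be replaced by $2$. For weights that vary freely, stay away from zero and have sum at most $\lambda<1$, the exact condition is $\max_i t_i\le4-2\lambda$.

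**MSC:** 47J25; 47H09; 90C25

**Keywords:** split feasibility problem; CQ algorithm; step size; strong convergence; counterexample; maximal monotone operator

## 1 Introduction

All Hilbert spaces below are real. We write $I$ for the identity and $P_K$ for the metric projection onto a nonempty closed convex set $K$.

Let $C\subseteq\mathcal H$ and $Q\subseteq\mathcal H'$ be closed convex subsets of Hilbert spaces, and let $A_1,\dots,A_m:\mathcal H\to\mathcal H'$ be bounded and linear. We seek a point of
$$\Omega=\{x\in C: A_ix\in Q,\ i=1,\dots,m\},\tag{1}$$
which is always assumed nonempty. For $m=1$ this is the split feasibility problem of Censor and Elfving [1], and Byrne's CQ algorithm [2] iterates the first of the operators
$$T_i=P_C\bigl(I-\gamma A_i^*(I-P_Q)A_i\bigr),\qquad\gamma>0.$$

Huang and Hong [3] treated $m=1$ and $m=2$ by schemes of the form
$$x_{n+1}=a_nu_n+(1-a_n)U_nx_n,\qquad U_n=I+\sum_{i=1}^m w_{i,n}(T_i-I).\tag{2}$$
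Our standing assumptions on (2) are that $w_{i,n}>0$, $\sum_iw_{i,n}\le1$, and
$$x_1,u_n\in C,\qquad u_n\to u,\qquad a_n\in(0,1),\qquad a_n\to0,\qquad\sum_na_n=\infty.\tag{3}$$
The error term of [3], being $o(a_n)$, is absorbed into $u_n$. Theorem 4.3 of [3] concerns $m=1$, and Theorem 4.4 concerns $m=2$ with $w_{1,n}+w_{2,n}=1$. Both give $x_n\to P_\Omega u$ when $\liminf_nw_{i,n}>0$ and $\gamma\|A_i\|^2<2$ for each $i$. The last condition makes each $T_i$ averaged.

Some longer steps are covered by later work. Suppose that $\gamma\|A_i\|^2\le t_i$. Latafat and Patrinos [4] and Giselsson [5] showed that a relaxed forward-backward step tolerates $t_i<4$. For fixed weights $w_{i,n}=w_i$, the calculus of conically averaged mappings of Bartz, Dao and Phan [6] shows that $U_n$ is averaged if
$$\max_it_i<4\quad\text{and}\quad\sum_iw_i\frac4{4-t_i}<2.\tag{4}$$
This is the best earlier criterion for (2) with $m=2$ that we know. For $m=1$ and no anchor, Salzo [7] obtained weak convergence under $w_1t_1<2$ alone, so any step is allowed if the weight is small. The condition $\sum_iw_it_i<2$ is also classical when the gradients are averaged *before* a single projection, *cf.* [8]. In (2), however, the projections come first. Tight parameter ranges for other splitting methods were found in [9, 10].

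Let $m=2$. We call a pair $(t_1,t_2)$ of positive numbers *admissible* for fixed weights $(w_1,w_2)$ if (2) converges strongly to $P_\Omega u$ for every consistent problem (1) with $\gamma\|A_i\|^2\le t_i$ and all data satisfying (3). Put
$$\psi(t)=\begin{cases}1/t,&0<t\le2,\\ 1-t/4,&t\ge2,\end{cases}$$
and consider the conditions
$$\Sigma:=w_1t_1+w_2t_2<2,\tag{5}$$
$$\frac{\psi(t_1)}{w_1}+\frac{\psi(t_2)}{w_2}\ge0.\tag{6}$$
We shall prove the following.

(i) *Conditions (5) and (6) are necessary for admissibility.* In particular, no fixed weights can compensate for $t_1,t_2>4$.

(ii) *They are sufficient if $\max_it_i\le4$, in which case (6) is automatic, and also if $\Sigma<24/13$.*

(iii) *They are not always sufficient: there is a divergent example satisfying (6) with $\Sigma=1.98$.*

(iv) *If the weights vary freely subject to $\liminf_nw_{i,n}>0$ and $w_{1,n}+w_{2,n}\le\lambda<1$, convergence is guaranteed exactly when $\max_it_i\le4-2\lambda$.*

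Since $4/(4-t)>t$ for $t<4$, $t\ne2$, statement (ii) strictly improves (4). For a common bound $t_i=t$ and total weight $\lambda<1$, we obtain three different exact ranges:

| Scheme | Exact range |
|---|---|
| one operator, fixed weight | $t<2/\lambda$ |
| two operators, fixed weights | $t<2/\lambda$ and $t\le4$ |
| two operators, varying weights | $t\le4-2\lambda$ |

We do not determine the exact boundary in the remaining case, where one $t_i$ exceeds $4$, (6) holds and $24/13\le\Sigma<2$.

In the new range $U_n$ may increase the distance to a solution, so the theory of averaged mappings does not apply. We add multiples of the objective functions to the squared distance, as Antipin [11] and Bolte [12] did for a single projected gradient flow. The new ingredient is Lemma 3.1, which controls the interaction of the operators. Section 3 contains the convergence theorems and Section 4 the counterexamples. Section 5 combines them and treats forward-backward operators.

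## 2 Preliminaries

Recall that $y=P_Kx$ is characterized by $y\in K$ and
$$\langle x-y,z-y\rangle\le0,\quad\forall z\in K.\tag{7}$$
If $f$ is convex and $\nabla f$ is $t$-Lipschitz, then by [13, Theorem 18.15],
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac t2\|y-x\|^2,\tag{8}$$
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1t\|\nabla f(x)-\nabla f(y)\|^2.\tag{9}$$

In Sections 2 and 3, $m$ is arbitrary, each $f_i:\mathcal H\to[0,\infty)$ is convex with $t_i$-Lipschitz gradient, and
$$T_i=P_C(I-\nabla f_i),\qquad\Omega=\{x\in C:f_1(x)=\dots=f_m(x)=0\}\ne\varnothing.$$
Problem (1) is the case $f_i(x)=\frac\gamma2\|(I-P_Q)A_ix\|^2$.

Fix $p=P_\Omega u$. For $x\in C$ define
$$g_i=\nabla f_i(x),\qquad d_i=T_ix-x,\qquad v_i=-g_i-d_i,$$
$$\alpha_i=\langle g_i,x-p\rangle-\frac{\|g_i\|^2}{t_i},\qquad\beta_i=\langle v_i,T_ix-p\rangle,\qquad\delta_i=\langle v_i,d_i\rangle.$$
We suppress the dependence on $x$. Since $\nabla f_i(p)=0$, (9) gives $\alpha_i\ge0$. Since $p,x\in C$, (7) gives $\beta_i,\delta_i\ge0$.

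Given parameters $\tau_i\ge\max\{1,t_i/2\}$, put
$$\psi_i=\frac{\tau_i(2-\tau_i)}{t_i},\qquad\varepsilon_i=\alpha_i+\beta_i+\Bigl(\frac{2\tau_i}{t_i}-1\Bigr)\delta_i\ge0.$$
The smallest permitted $\tau_i$ gives $\psi_i=\psi(t_i)$.

**Lemma 2.1** (a) *For every $x\in C$,*
$$\langle d_i,x-p\rangle=-\frac1{t_i}\|g_i+\tau_id_i\|^2-\psi_i\|d_i\|^2-\varepsilon_i.$$

(b) *Let $\tau_i>1$. If $\varepsilon_i\to0$ and $g_i+\tau_id_i\to0$ along a bounded sequence in $C$, then $d_i\to0$ and $g_i\to0$ along it.*

*Proof* We omit the index $i$. By the definitions,
$$\langle d,x-p\rangle=-\alpha-\frac{\|g\|^2}t-\beta+\delta=-\varepsilon-\frac{\|g\|^2}t+\frac{2\tau}t\delta.$$
Inserting $\delta=-\langle g,d\rangle-\|d\|^2$ and completing the square gives (a).

In (b), the vectors $g$ and $d$ are bounded. Part (a) gives $\langle d,x-p\rangle=-\frac{\tau(2-\tau)}t\|d\|^2+o(1)$. On the other hand, $\alpha\to0$ and $g=-\tau d+o(1)$ give $\langle d,x-p\rangle=-\frac\tau t\|d\|^2+o(1)$. Subtracting, we get $(\tau-1)\|d\|^2\to0$. □

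The next lemma accounts for the anchor. It is a variant of the subsequence argument of Maingé [14] used in [3].

**Lemma 2.2** *Let $V_n=\frac12\|\cdot-p\|^2+\sum_ic_{i,n}f_i$ with bounded coefficients $c_{i,n}\ge0$. Suppose that for all large $n$ there are functions $R_n:C\to[0,\infty)$ such that*

(i) *$V_{n+1}(U_nx)\le V_n(x)-R_n(x)$ for all $x\in C$;*

(ii) *if $n_k\to\infty$, $\{z_k\}\subseteq C$ is bounded and $R_{n_k}(z_k)\to0$, then all $g_i$ and $d_i$ tend to $0$ along $\{z_k\}$.*

*Then the sequence (2) converges strongly to $p$.*

*Proof* Put $s_n=V_n(x_n)$ and $y_n=U_nx_n$. For large $n$, convexity and (i) give $s_{n+1}\le a_nV_{n+1}(u_n)+(1-a_n)s_n$. Hence $\{s_n\}$, $\{x_n\}$ and $\{y_n\}$ are bounded. Applying (8) to $V_{n+1}$, we find a constant $K$ with
$$s_{n+1}\le s_n-R_n(x_n)+a_n\xi_n,\qquad\xi_n=\langle\nabla V_{n+1}(y_n),u_n-y_n\rangle+Ka_n.\tag{10}$$
The sequence $\{\xi_n\}$ is bounded.

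Consider any subsequence along which $R_n(x_n)\to0$. By (ii), $y_n-x_n\to0$ and $f_i(x_n)\le\langle\nabla f_i(x_n),x_n-p\rangle\to0$ along it. Its weak cluster points therefore lie in $\Omega$, and (7) shows that along this subsequence
$$\xi_n=\langle x_n-p,u-p\rangle-\|x_n-p\|^2+o(1)\le-2s_n+o(1).\tag{11}$$

Let $\eta>0$. We claim that, for large $n$, $s_n\ge\eta$ implies $s_{n+1}\le s_n-\eta a_n$. Otherwise (10) gives a subsequence with $s_n\ge\eta$ and $0\le R_n(x_n)<a_n(\xi_n+\eta)$. Along it $R_n(x_n)\to0$ and $\xi_n>-\eta$, contrary to (11).

Since $\sum a_n=\infty$, the claim gives $s_n<\eta$ infinitely often. For large $n$, (10) shows that $s_n<\eta$ implies $s_{n+1}<2\eta$. Using the claim again, we get $s_n<2\eta$ for all large $n$. Thus $s_n\to0$. □

## 3 Strong convergence theorems

For fixed weights, write $U=I+\sum_iw_i(T_i-I)$, $\Sigma=\sum_iw_it_i$ and
$$q(\kappa)=\Bigl(\kappa-\frac12\Bigr)\Bigl(\frac\Sigma2-1\Bigr)+\sum_i\frac{w_it_i(\kappa-\tau_i)^2}{8\tau_i}.$$

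**Lemma 3.1** *Let $\kappa\ge1$, and put*
$$\mu_i=\frac{\kappa+\tau_i}2-1,\qquad r_i=\frac{t_i(\kappa+\tau_i)}{4\tau_i},\qquad V=\frac12\|\cdot-p\|^2+\sum_iw_i\mu_if_i.$$
*For $x\in C$ and $D=Ux-x$, one has $V(Ux)\le V(x)-R(x)$, where*
$$\begin{aligned}R(x)={}&-q(\kappa)\|D\|^2+\sum_iw_i\psi_i\|d_i-r_iD\|^2\\&+\sum_iw_i\Bigl(\frac1{t_i}\Bigl\|g_i+\tau_id_i-\frac{t_i\mu_i}2D\Bigr\|^2+\varepsilon_i\Bigr).\end{aligned}\tag{12}$$

*Proof* Since $\mu_i\ge0$ and $D=\sum_iw_id_i$, inequality (8) gives
$$V(Ux)-V(x)\le\Bigl(\frac12-\kappa\Bigr)\|D\|^2+\sum_iw_iE_i,$$
where
$$E_i=\langle d_i,x-p\rangle+\kappa\langle d_i,D\rangle+\mu_i\langle g_i,D\rangle+\frac{t_i\mu_i}2\|D\|^2.$$
We have $\kappa-\mu_i\tau_i=\frac12(2-\tau_i)(\kappa+\tau_i)=2\psi_ir_i$. Hence the two middle terms of $E_i$ equal $\mu_i\langle g_i+\tau_id_i,D\rangle+2\psi_ir_i\langle d_i,D\rangle$. Using Lemma 2.1(a) and completing two squares, we obtain
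$$\begin{aligned}E_i={}&-\frac1{t_i}\Bigl\|g_i+\tau_id_i-\frac{t_i\mu_i}2D\Bigr\|^2-\psi_i\|d_i-r_iD\|^2-\varepsilon_i\\&+\Bigl(\frac{t_i\mu_i^2}4+\frac{t_i\mu_i}2+\psi_ir_i^2\Bigr)\|D\|^2.\end{aligned}$$
The last coefficient equals
$$\frac{t_i(\kappa+\tau_i)^2}{8\tau_i}-\frac{t_i}4=\frac{t_i}2\Bigl(\kappa-\frac12\Bigr)+\frac{t_i(\kappa-\tau_i)^2}{8\tau_i}.$$
Summing with the weights $w_i$ proves the lemma. □

**Theorem 3.2** *Let the weights be fixed, with $\Sigma<2$. Suppose that numbers $\tau_i\ge\max\{1,t_i/2\}$ can be chosen so that*

(i) *$\sum_i\psi_iz_i^2/w_i\ge0$ for all real $z_1,\dots,z_m$ with sum zero;*

(ii) *$q(\kappa)<0$ for some real $\kappa$.*

*Then the sequence (2) converges strongly to $P_\Omega u$.*

*Proof* Let $\kappa$ minimize the convex quadratic $q$, so that $q(\kappa)<0$. We have
$$q'(s)=-1+\sum_i\frac{w_it_i(s+\tau_i)}{4\tau_i}.$$
Since $q'(1)\le-1+\Sigma/2<0$, we have $\kappa>1$, and Lemma 3.1 applies. Moreover, $q'(\kappa)=0$ says that $\sum_iw_ir_i=1$. The vectors $w_i(d_i-r_iD)$ therefore sum to zero. Applying (i) to their coordinates in an orthonormal basis of their span, we see that the first sum in (12) is nonnegative. Thus all three parts of $R$ are nonnegative.

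Suppose that $R\to0$ along a bounded sequence. Then
$$D\to0,\qquad\varepsilon_i\to0,\qquad g_i+\tau_id_i\to0,\qquad\sum_iw_i\psi_i\|d_i\|^2\to0.$$
Lemma 2.1(b) gives $d_i\to0$ whenever $\tau_i>1$. The other indices have $\psi_i=1/t_i>0$, so the last limit gives $d_i\to0$ for them too. Hence every $g_i\to0$, and Lemma 2.2 applies with $V_n=V$ and $R_n=R$. □

**Corollary 3.3** *For fixed weights, the sequence (2) converges strongly to $P_\Omega u$ in each of the following cases:*

(a) *$\max_it_i\le4$ and $\Sigma<2$;*

(b) *$m=1$ and $\Sigma<2$;*

(c) *$m=2$, $t_1>4$, condition (6) holds, and $\Sigma\,\bigl(1+\min\{1/12,1/t_1\}\bigr)<2$.*

*Proof* In (a), take all $\tau_i=2$. Then $\psi_i=0$ and $q(2)<0$. In (b), condition (i) of Theorem 3.2 is trivial and $q(\tau_1)<0$.

In (c), take $\tau_i=\max\{1,t_i/2\}$, so that condition (i) is (6). Write $\tau=\tau_1>2$ and $\omega=w_2t_2/\Sigma$. By (6), $\psi(t_2)>0$, whence $1\le\tau_2<2$. Since $\psi(t_2)\le1/t_2$, condition (6) also gives $\omega\tau(\tau-2)\le1-\omega$, that is, $\omega\le(\tau-1)^{-2}$.

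Let $(\tau+1)/2\le\kappa\le\tau$. Both $(\kappa-\tau_2)^2/\tau_2$ and $(\kappa-\tau)^2/\tau$ are then at most $(\kappa-1)^2$. In the formula for $q$, replace the former by $(\kappa-1)^2$ and then increase $\omega$ to $(\tau-1)^{-2}$. This yields
$$\frac{4q(\kappa)}{2\kappa-1}\le\Sigma(1+\chi)-2,\qquad\chi=\frac{(\tau-2)(\tau-\kappa)^2+(\kappa-1)^2}{2(2\kappa-1)(\tau-1)^2}.$$
If $\tau\le3$, choose $\kappa=(\tau+1)/2$. Then $\chi=(\tau-1)/(8\tau)\le1/12\le1/t_1$. If $\tau\ge3$, choose $\kappa=\tau-1$. Then
$$\chi=\frac{\tau-2}{2(2\tau-3)(\tau-1)}\le\frac1{2\tau}=\frac1{t_1},$$
and $\chi\le1/12$ because $(2\tau-5)(\tau-3)\ge0$. In both cases $q(\kappa)<0$. □

We now let the weights vary. In part (a) below, the case of strict inequality is covered by the theory of averaged mappings, *cf.* (4).

**Theorem 3.4** *Suppose that $\liminf_nw_{i,n}>0$ for every $i$. The sequence (2) converges strongly to $P_\Omega u$ under either of the following conditions:*

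(a) *$\sum_iw_{i,n}\le\lambda<1$ for all $n$, and $\max_it_i\le4-2\lambda$;*

(b) *$\max_it_i<4$, $\limsup_n\sum_iw_{i,n}t_i<2$, and $w_{i,n+1}-w_{i,n}\to0$ for every $i$.*

*Proof* (a) We may enlarge every $t_i$ to $t=4-2\lambda$. Take $\tau_i=t/2>1$, so that $\psi_i=\lambda/2$. Since $\|U_nx-x\|^2\le\lambda\sum_iw_{i,n}\|d_i\|^2$, Lemma 2.1(a) gives
$$\frac12\|U_nx-p\|^2\le\frac12\|x-p\|^2-\sum_iw_{i,n}\Bigl(\frac1t\|g_i+\tau_id_i\|^2+\varepsilon_i\Bigr).$$
Now apply Lemmas 2.1(b) and 2.2 with $c_{i,n}=0$.

(b) Apply Lemma 3.1 to the weights $w_{i,n}$ with $\tau_i=\kappa=2$, so that $\mu_i=1$ and $\psi_i=0$. Denote the resulting functions by $V_{n+1}$ and $R_n$. The coefficient $4/t_i-1$ of $\delta_i$ in $\varepsilon_i$ is positive, and
$$\|g_i\|^2=4\delta_i+\|g_i+2d_i\|^2,\qquad f_i(x)\le\alpha_i+\|g_i\|^2/t_i.$$
By (12), there is a constant $K$ with $f_i(x)+\|g_i\|^2+\|d_i\|^2\le KR_n(x)$ for all $x\in C$ and all large $n$. Consequently, for large $n$,
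$$V_{n+1}(U_nx)\le V_n(x)+\sum_i|w_{i,n}-w_{i,n-1}|f_i(x)-R_n(x)\le V_n(x)-\tfrac12R_n(x).$$
Lemma 2.2 completes the proof. □

## 4 Counterexamples

We return to problem (1) with $m=2$, and normalize $\gamma=1$. In all examples, $C$ and $Q$ are polyhedral cones. Hence $0\in\Omega$ and each $U_n$ is positively homogeneous. If $u_n=0$ for all $n$, then
$$x_{n+1}=\prod_{k=1}^n(1-a_k)\;U_n\cdots U_1x_1.\tag{13}$$
Since $a_n\to0$, the product decays more slowly than any geometric sequence. Geometric growth of $\|U_n\cdots U_1x_1\|$ therefore forces $\|x_n\|\to\infty$, for every $\{a_n\}$ in (3).

**Example 4.1** Condition (5) is necessary. Take $\mathcal H=\mathcal H'=C=\mathbb R$, $Q=\{0\}$ and $A_i=\sqrt{t_i}\,I$, so that $U=(1-\Sigma)I$. If $\Sigma>2$, use (13) with $x_1=1$.

If $\Sigma=2$, we use an example of the kind given by Suzuki [15]. Let $u_n=1$, and let $a_n=1/n$ for even $n$ and $a_n=2^{-n}$ for odd $n$. Then $z_n=(-1)^{n+1}x_n$ satisfies
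$$|z_{n+1}-1|\le(1-a_n)|z_n-1|+2^{1-n}.$$
Since $\sum a_n=\infty$, we get $z_n\to1$, so $\{x_n\}$ diverges. The same example works for $m=1$.

In $\mathbb R^2$, write $e_\theta=(\cos\theta,\sin\theta)$ and $W(\theta',\theta)=\{re_\omega:r\ge0,\ \theta'\le\omega\le\theta\}$. The next lemma shows that the constant $\psi(t)$ in Lemma 2.1(a) is approached in narrow wedges.

**Lemma 4.2** *Let $t>0$. For small $\theta>0$ there are a unit vector $h$ with $\langle h,e_0\rangle>0$ and a number $\ell>0$, both continuous in $\theta$, such that*
$$P_{W(\theta',\theta)}\bigl(e_0-t\langle h,e_0\rangle h\bigr)=\ell e_\theta\quad\text{for all }\theta'\in[-\pi/2,0],$$
*and, as $\theta\to0$,*
$$\ell e_\theta-e_0=\bigl(-\psi(t)\theta^2+o(\theta^2),\ \theta+o(\theta)\bigr).$$

*Proof* For $h=(\sin\phi,-\cos\phi)$, the point
$$z=e_0-t\langle h,e_0\rangle h=(1-t\sin^2\phi,\ t\sin\phi\cos\phi)$$
has argument $t\phi+O(\phi^3)$. If $t>2$, take $\phi=\theta/2$, so that this argument lies in $(\theta,\pi/2)$. If $t\le2$, use the inverse function theorem to choose $\phi=\theta/t+o(\theta)$ making it equal to $\theta$. In both cases the projection of $z$ is $\ell e_\theta$, with
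$$\ell=\langle z,e_\theta\rangle=\cos\theta+t\sin\phi\sin(\theta-\phi).$$
Thus $\ell\sin\theta=\theta+o(\theta)$ and
$$\ell\cos\theta-1=-\theta^2+t\phi(\theta-\phi)+o(\theta^2)=-\psi(t)\theta^2+o(\theta^2).\qquad\square$$

**Theorem 4.3** *Suppose that the weights are fixed and (6) fails. Then there is a problem (1) with $\mathcal H=\mathbb R^2$, $\mathcal H'=\mathbb R$, $Q=\{0\}$ and $\|A_i\|^2=t_i$ for which $u_n=0$ and $x_1=e_0$ give $\|x_n\|\to\infty$.*

*Proof* Let $h_i$ and $\ell_i$ be given by Lemma 4.2 for $t_i$ and an angle $\theta_i$. For small $\eta>0$, continuity allows us to choose $\theta_i=\eta/w_i+o(\eta)$ with
$$w_1\ell_1\sin\theta_1=w_2\ell_2\sin\theta_2=\eta.$$
Replace $h_2$ by its mirror image in the horizontal axis. Put $C=W(-\theta_2,\theta_1)$ and $A_i=\sqrt{t_i}\langle h_i,\cdot\rangle$. Then $T_1e_0=\ell_1e_{\theta_1}$ and $T_2e_0=\ell_2e_{-\theta_2}$. The weighted vertical components cancel, so $Ue_0=\rho e_0$ with
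$$\rho=1-\Bigl(\frac{\psi(t_1)}{w_1}+\frac{\psi(t_2)}{w_2}\Bigr)\eta^2+o(\eta^2).$$
For small $\eta$ we have $\rho>1$, and (13) applies. □

The oscillation of Example 4.1 and the drift of Theorem 4.3 can reinforce each other. To show this, we prescribe a symmetric orbit and fit the problem to it, in the spirit of [16].

**Theorem 4.4** *Let $(w_1,w_2)=(1/4,3/4)$ and $(t_1,t_2)=(5.94,0.66)$. Then (5) and (6) hold strictly, with $\Sigma=1.98$. Nevertheless, there is a problem (1) in $\mathbb R^3$ with $Q=\{0\}$ and $\|A_i\|^2<t_i$ for which $u_n=0$ and a suitable $x_1\in C$ give $\|x_n\|\to\infty$.*

*Proof* The left side of (6) is $-1.94+1/0.495>0$. Let $\sigma$ be the reflection that changes the sign of the third coordinate. For large $X$, put $\rho=1+0.025X^{-2}$ and
$$x=(X,0,1),\qquad y_1=(X+7.9/X,\ 3,\ -4\rho),\qquad y_2=(X-2.6/X,\ -1,\ 0).$$
Then $\frac14y_1+\frac34y_2=\rho\sigma x$. Let $C$ be the convex cone generated by $x,\sigma x,y_1,\sigma y_1,y_2$. It is invariant under $\sigma$. Put
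$$v_1=(\nu_1,\ 6,\ -0.9),\qquad v_2=(\nu_2,\ -0.4,\ 0.35),$$
where $\nu_i$ is determined by $\langle v_i,y_i\rangle=0$. As $X\to\infty$, we have $X\nu_1\to-21.6$ and $X\nu_2\to-0.4$. For the generators $z$, the numbers $\langle v_i,z\rangle=\langle v_i,z-y_i\rangle$ have the following limits, the two zeros being exact for every $X$:

| | $x$ | $\sigma x$ | $y_1$ | $\sigma y_1$ | $y_2$ |
|---|---|---|---|---|---|
| $v_1$ | $-22.5$ | $-20.7$ | $0$ | $-7.2$ | $-27.6$ |
| $v_2$ | $-0.05$ | $-0.75$ | $-3$ | $-0.2$ | $0$ |

By (7), $P_C(y_i+v_i)=y_i$ for large $X$. The vectors $g_i=x-y_i-v_i$ are
$$g_1=\Bigl(\frac{13.7+o(1)}X,\ -9,\ 5.9+o(1)\Bigr),\qquad g_2=\Bigl(\frac{3+o(1)}X,\ 1.4,\ 0.65\Bigr).$$
Let a hat denote the first two coordinates. Let $F_i$ be the block diagonal matrix whose blocks are $\hat g_i\hat g_i^{\mathsf T}/\langle\hat g_i,\hat x\rangle$ and the third coordinate of $g_i$. It is positive semidefinite, commutes with $\sigma$, and satisfies $F_ix=g_i$. Moreover,
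$$\|F_1\|\to\max\{81/13.7,\ 5.9\}<5.94,\qquad\|F_2\|\to\max\{1.96/3,\ 0.65\}<0.66.$$

Fix a large $X$, and take $A_i=F_i^{1/2}$ and $Q=\{0\}$. Then $T_ix=y_i$, and $U$ commutes with $\sigma$. Hence $U^nx=\rho^n\sigma^nx$, and (13) applies with $x_1=x$. □

Finally, varying weights allow an arbitrarily weak second operator to lower the threshold of the first. The proof turns a vector through many small projections with little loss of length, a device familiar from [17, 18].

**Theorem 4.5** *Let $0<\lambda\le\Lambda\le1$, $t_1>4-2\lambda$ and $t_2>0$. There are a problem (1) in $\mathbb R^2$, with $Q$ an orthant and $\|A_i\|^2\le t_i$, and periodic positive weights with*
$$w_{1,n}\le\lambda,\qquad w_{1,n}+w_{2,n}=\Lambda,$$
*for which $u_n=0$ and $x_1=e_0$ give $\|x_n\|\to\infty$.*

*Proof* *Step 1: an expanding step.* Apply Lemma 4.2 with $t=t_1$. Put $C=W(0,\theta)$ and
$$T_1x=P_C\bigl(x-t_1\langle h,x\rangle_+h\bigr),\qquad Y=I+\lambda(T_1-I),$$
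where $s_+=\max\{s,0\}$. Since $t_1>2$ and $2\psi(t_1)<\lambda$, we can fix a small $\theta$ with
$$\|Ye_0\|^2=1+\lambda\bigl(\lambda-2\psi(t_1)\bigr)\theta^2+o(\theta^2)>1.$$
Let $\omega\in(0,\theta]$ be the argument of $Ye_0$. Choose $N$ with $\rho_0:=\|Ye_0\|\cos^N(\omega/N)>1$.

Put $K_0=C$. For $1\le j\le N$, put
$$\omega_j=(1-j/N)\omega,\qquad K_j=W(0,\omega_j),\qquad P_j=P_{K_j},\qquad k_j=e_{\omega_j+\pi/2}.$$
On $C$ we have $P_jx=x-\langle k_j,x\rangle_+k_j$. The mapping $\Phi_0=P_N\cdots P_1Y$ sends $C$ into the ray $\mathbb R_+e_0$, and $\Phi_0e_0=\rho_0e_0$.

Fix $\rho\in(1,\rho_0)$. Choose $\nu\in(0,\theta)$ so that $\|\Phi_0x\|>\rho$ for all unit vectors $x\in W(0,\nu)$. By compactness, any positively homogeneous $\Phi:C\to C$ that is uniformly close enough to $\Phi_0$ on unit vectors satisfies
$$\Phi x\in W(0,\nu)\quad\text{and}\quad\|\Phi x\|\ge\rho\|x\|,\qquad\forall x\in W(0,\nu).\tag{14}$$

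*Step 2: the return path.* Let $\xi>0$. For positive numbers $\zeta_j$ with $\sum_j\zeta_j\le\min\{1,t_2,\xi\}$, put $Q=(-\infty,0]^N$ and
$$A_1x=(\sqrt{t_1}\langle h,x\rangle,0,\dots,0),\qquad A_2x=\bigl(\sqrt{\zeta_j}\langle k_j,x\rangle\bigr)_{j=1}^N.$$
Then $\|A_i\|^2\le t_i$, and $T_1$ is as in Step 1. On $C$ we have $T_2=I+\sum_j\zeta_j(P_j-I)$, because the right side already takes its values in $C$. Hence $Z=I+\Lambda(T_2-I)$ is nonexpansive on $C$.

For $x\in K_{j-1}$, consider the points $x^{(r)}=P_jx+(1-\Lambda\zeta_j)^r(x-P_jx)$, $r\ge0$. They lie in $K_{j-1}$, have norm at most $\|x\|$, and satisfy $P_jx^{(r)}=P_jx$. As the cones are nested,
$$\|Zx^{(r)}-x^{(r+1)}\|\le\sum_{l>j}\zeta_l\|x\|.$$
Therefore, for every positive integer $M_j$,
$$\|Z^{M_j}x-P_jx\|\le\Bigl((1-\Lambda\zeta_j)^{M_j}+M_j\sum_{l>j}\zeta_l\Bigr)\|x\|.$$
Choose $\zeta_1,M_1,\zeta_2,M_2,\dots$ in this order so that each bracket is at most $\xi/N$. With $M=\sum_jM_j$, nonexpansiveness gives
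$$\|Z^Mx-P_N\cdots P_1x\|\le\xi\|x\|,\quad\forall x\in C.$$

*Step 3: the weights.* Put $w_{1,n}=\lambda-\eta$ if $n\equiv1\pmod{M+1}$ and $w_{1,n}=\eta$ otherwise. Put $w_{2,n}=\Lambda-w_{1,n}$, and let $\Phi=U_{M+1}\cdots U_1$. For $\eta=0$,
$$\Phi=Z^M\bigl(Y+(\Lambda-\lambda)(T_2-I)\bigr).$$
By Step 2, this differs from $\Phi_0$ by $O(\xi)$ on the unit vectors of $C$. Choose $\xi$ small, and then $\eta\in(0,\lambda)$ small. All weights are now positive, and (14) holds. Thus $\|\Phi^ke_0\|\ge\rho^k$, and (13) gives $\|x_{k(M+1)+1}\|\to\infty$. Since $\|x_{n+1}\|\le K\|x_n\|$ for a constant $K$, the whole sequence tends to infinity in norm. □

## 5 Applications

We first collect the consequences for the split feasibility problem with two linear mappings.

**Theorem 5.1** *For fixed weights, every admissible pair satisfies (5) and (6). The converse holds if $\max_it_i\le4$ or $\Sigma<24/13$, but it fails in general. In particular, $(t,t)$ is admissible if and only if $(w_1+w_2)t<2$ and $t\le4$.*

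*Proof* Necessity follows from Example 4.1 and Theorem 4.3. Sufficiency follows from Corollary 3.3(a) and (c), after exchanging the indices if needed. Theorem 4.4 shows that the converse can fail. For $t_1=t_2=t$, condition (6) reads $t\le4$. □

**Theorem 5.2** *Let $0<\lambda<1$ and $t_1,t_2>0$. The following are equivalent:*

(a) *the sequence (2) converges strongly to $P_\Omega u$ for every consistent problem with $\gamma\|A_i\|^2\le t_i$, all data satisfying (3), and all weights with $\liminf_nw_{i,n}>0$ and $w_{1,n}+w_{2,n}\le\lambda$;*

(b) *$\max\{t_1,t_2\}\le4-2\lambda$.*

*Proof* Use Theorem 3.4(a), and Theorem 4.5 with $\Lambda=\lambda$. □

The next corollary concerns weights with sum one, as in [3, Theorem 4.4]. If $\|A_i\|^2\le L_i$ and $L_2\le L_1$, that theorem allows $\gamma<2/L_1$.

**Corollary 5.3** (a) *For $w_1=w_2=1/2$, the pair $(\gamma L_1,\gamma L_2)$ is admissible if and only if $\gamma<4/(L_1+L_2)$.*

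(b) *Let $\Gamma$ be the supremum of the steps $\gamma$ for which $(\gamma L_1,\gamma L_2)$ is admissible for some fixed positive weights with sum one. Then*
$$\Gamma=(2+o(1))\,L_1^{-2/3}L_2^{-1/3}\quad\text{as }L_2/L_1\to0.$$

*Proof* (a) Condition (5) reads $t_1+t_2<4$, which implies $\max_it_i<4$. Apply Theorem 5.1.

(b) Put $\eta=L_2/L_1$ and $t=\gamma L_1$. Suppose that $(t,\eta t)$ is admissible and $t>4$. By (5), $w_1<2/t$. By (6) and $\psi(s)\le1/s$, we have $w_2\eta t(t/4-1)\le w_1$. Together these give $\eta t(t-2)(t-4)<8$, so $t<4+2\eta^{-1/3}$.

Conversely, fix $c\in(0,1)$, and take $t=2c\eta^{-1/3}$ and $w_1=2c/t$. For small $\eta$ we have $t>4$, $\eta t\le2$ and
$$w_2\eta t(t/4-1)\le\eta t^2/4=2c^3/t\le w_1,$$
which is (6). Since $\Sigma\to2c$ and $t\to\infty$, Corollary 3.3(c) applies for small $\eta$. Finally, let $c\to1$. □

When the bounds $t_i$ coincide, the projection can be replaced by resolvents $J_\gamma^{M_i}=(I+\gamma M_i)^{-1}$ of different operators.

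**Theorem 5.4** *For $i=1,\dots,m$, let $M_i$ be maximal monotone on $\mathcal H$ and let $\varphi_i$ be convex with $L$-Lipschitz gradient. Suppose that $\Omega=\bigcap_i(M_i+\nabla\varphi_i)^{-1}0\ne\varnothing$. In (2), take $C=\mathcal H$, $T_i=J_\gamma^{M_i}(I-\gamma\nabla\varphi_i)$, and fixed positive weights with sum $\lambda<1$. Then $x_n\to P_\Omega u$ provided*
$$\lambda\gamma L<2\quad\text{and}\quad\gamma L\le4.$$
*For $m\ge2$ and any such weights, convergence can fail as soon as either inequality is violated.*

*Proof* Choose $t\ge\gamma L$ with $2<t\le4$ and $\lambda t<2$. Put $t_i=t$, $\tau_i=t/2$, $p=P_\Omega u$ and
$$f_i(x)=\gamma\bigl(\varphi_i(x)-\varphi_i(p)-\langle\nabla\varphi_i(p),x-p\rangle\bigr).$$
Define $g_i,d_i,v_i,\alpha_i,\beta_i$ as in Section 2. Again $\alpha_i\ge0$. Since $v_i\in\gamma M_i(T_ix)-\gamma M_i(p)$, monotonicity gives $\beta_i\ge0$. The coefficient of $\delta_i$ in $\varepsilon_i$ is zero, so its sign is irrelevant. Lemmas 2.1 and 3.1 therefore remain valid.

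In Lemma 2.2, only the identification of weak cluster points needs a new argument. If $d_i\to0$ along a bounded sequence, then the vectors
$$-d_i/\gamma+\nabla\varphi_i(T_ix)-\nabla\varphi_i(x)\in(M_i+\nabla\varphi_i)(T_ix)$$
tend to zero. As $M_i+\nabla\varphi_i$ is maximal monotone, each weak cluster point of the sequence is one of its zeros.

Finally, $\psi_i=1-t/4\ge0$ and $q(t/2)<0$, so the proof of Theorem 3.2 gives convergence. For the last assertion, take every $M_i$ to be the normal cone operator of the constraint set in Example 4.1 or Theorem 4.3. The former works for any $m$, and in the latter we put $\varphi_i=0$ for $i>2$. □
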